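# Blind Tensor Robust PCA from Multi-Level Quantized Observations: An Arithmetic Threshold for Optimal Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ from noisy $K$-level observations with $s$ corrupted entries, when neither the quantization boundaries nor the noise distribution is known. The target is the tensor up to an unavoidable affine map. We assume that its entries are bounded and fill the range of the quantizer, that the noise is i.i.d. with a positive Lipschitz density on the relevant interval, and that $\log n_3\le\max\{n_1,n_2\}$. The worst-case error is then governed by the arithmetic of the boundaries. Consistent recovery is impossible if their gaps are commensurable, which covers every uniform quantizer and every $K\le3$, and it is possible otherwise. If the Diophantine exponent of the boundaries is below $2$, as it is for almost every quantizer with $K\ge4$, a polynomial-time algorithm attains the root mean square error $O\big(\sqrt{r/\min\{n_1,n_2\}+s/(n_1n_2n_3)}\big)$. This order cannot be improved even with unquantized data and known noise. The threshold $2$ is sharp.**

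***Index Terms*—Low-tubal-rank tensor, unknown quantizer, unknown noise, minimax rate, small divisors.**

## I. Introduction

Robust principal component analysis separates a low-rank matrix from sparse gross errors [1]. It has been extended to tensors through the tensor singular value decomposition (t-SVD) [2], [3], and to coarsely quantized matrices [4], following work on one-bit matrix completion [5]. Noise in front of the quantizer turns each label into a random variable whose law depends smoothly on the underlying entry. When this law is known, the entries can be estimated by maximum likelihood.

Wang, Hou and Eldar [6] combined the two extensions in quantized tensor robust PCA (Q-TRPCA). Their analysis uses both the boundaries and the noise distribution, and they leave unknown boundaries as an open problem. In rating data, or with an uncalibrated converter, the noise distribution is unknown as well. We treat this *blind* problem.

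The obstacle is that a monotone distortion of the entries may be offset by a distortion of the noise. With several boundaries, however, the same noise distribution is seen at several shifts, and an undetectable distortion must commute with all of them. Commensurable shifts leave room for periodic distortions. Incommensurable shifts do not, and how well they can be approximated by rationals determines how stably distortions are detected. Under the assumptions of Section III-B, our contributions are as follows.

- We show that uniformly consistent blind recovery is possible exactly when the gaps between the boundaries are incommensurable. Four is therefore the smallest sufficient number of levels.
- For boundaries of Diophantine exponent $\tau_*<2$, we give a polynomial-time algorithm that attains the optimal unquantized rate with no logarithmic factor. It also recovers the boundaries and, on a bounded interval, the noise distribution function. It needs no incoherence, condition number bound or random model for the tensor.
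- We show that this rate is unattainable in general when $\tau_*>2$. When the corrupted fraction $\varrho$ is at least $\sqrt{r/\min\{n_1,n_2\}}$, the optimal exponent of $\varrho$ in the error is exactly $\min\{1/2,\,2/(2+\tau_*)\}$.

Lee and Wang [7] estimate ordinal tensors with unknown cut-off points and a known link. Recent theory for generalized latent factor models [8] also takes the response family as given. Unknown monotone links are allowed in [9], [10], where the target is the mean of the observations rather than the latent tensor. The principle that incommensurable shifts determine a scale is classical. It appears in measurement theory [11] and, through irrational rotations, in econometric identification [12]. Those results concern exactly known curves. Here the argument of the curves is itself the unknown tensor, and each entry supplies a single, possibly corrupted, label. We borrow three tools: the Isotron argument [13], [14], the small-divisor estimate for circle rotations [15], and the construction of linear estimators from a modulus of continuity [16].

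Section II fixes notation and Section III formulates the problem. Section IV states the results, Section V describes the algorithm, and Section VI concludes. Proofs are in the Appendix.

## II. Overview of the Tensor Framework

### A. Notations

Put $N=n_1n_2n_3$, $n_{(1)}=\max\{n_1,n_2\}$ and $n_{(2)}=\min\{n_1,n_2\}$. Entries are indexed by $e=(i,j,k)$, and scalar functions act on tensors entrywise. The inequality $|f''|\le M$ means that $f'$ is $M$-Lipschitz.

We write $a\lesssim b$ for $a\le Cb$. Constants $C,c>0$ depend only on $K$ and on the parameters $\beta,\kappa$ introduced below. They may also depend on $\gamma,\tau$ when (5) is assumed, and on the boundaries in Theorem 3 and Corollary 1.

### B. T-SVD

Let $\bar A^{(k)}$ be the frontal slices of the discrete Fourier transform of $\mathcal A$ along its third mode. The tubal rank, spectral norm and nuclear norm are [2], [3]
$$\operatorname{rank_t}(\mathcal A)=\max_k\operatorname{rank}\bar A^{(k)},\qquad \|\mathcal A\|=\max_k\|\bar A^{(k)}\|,\qquad \|\mathcal A\|_*=\frac1{n_3}\sum_k\|\bar A^{(k)}\|_* .$$
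The two norms are dual, and $\|\mathcal A\|_F^2=n_3^{-1}\sum_k\|\bar A^{(k)}\|_F^2$. If $\operatorname{rank_t}(\mathcal L)\le r$, then
$$\|\mathcal L+\Delta\|_*-\|\mathcal L\|_*\ge\|\Delta\|_*-2\sqrt{2r}\,\|\Delta\|_F. \tag{1}$$
To see this, split each Fourier slice of $\Delta$ into the part orthogonal to the row and column spaces of $\bar L^{(k)}$ and a remainder of rank at most $2r$. The nuclear norm of the first part adds to that of $\bar L^{(k)}$. Apply the triangle inequality to the remainder and average over $k$.

## III. Quantized Tensor Robust PCA

### A. Known Quantizer and Noise

Let $Q(x)=l$ for $\omega_{l-1}<x\le\omega_l$, where $-\infty=\omega_0<\omega_1<\dots<\omega_K=\infty$. We observe
$$\mathcal Y=Q(\mathcal L+\mathcal C+\mathcal N), \tag{2}$$
where $\mathcal L$ has tubal rank at most $r$, $\mathcal C$ has at most $s$ nonzero entries, and $\mathcal N$ has i.i.d. entries.

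Suppose that the label probabilities are known and strictly log-concave, and that both components are bounded. For $s=O(n_{(1)}n_3)$, [6] bounds the root mean square error of a nonconvex likelihood maximizer by $O\big(\sqrt{r\log((n_1+n_2)n_3)/n_{(2)}}\big)$. For a convex relaxation and sufficiently small $s$, the bound in [6] has order $(r/n_{(2)})^{1/4}$ up to logarithms.

### B. Problem Formulation

Let $G(t)=\mathbb P(\mathcal N_e>-t)$ and $Z_{le}=\mathbb 1\{\mathcal Y_e>l\}$, so that $\mathbb EZ_{le}=G(\mathcal L_e+\mathcal C_e-\omega_l)$.

The data do not change if a constant is moved between $\mathcal L$ and $\mathcal N$, or if one increasing affine map is applied to both the quantizer input and the boundaries. Thus $\mathcal L$ can be determined at best up to an increasing affine map. We take $K\ge3$ and fix this map by the normalization
$$\omega_1=0,\qquad\omega_{K-1}=1,\qquad G(0)=1/2,$$
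which raises the tubal rank by at most one. One-bit data arise by merging two of three levels, so our impossibility result covers $K=2$ as well.

Define
$$\delta_0=\sqrt{r/n_{(2)}},\qquad\varrho=s/N,\qquad\delta=\sqrt{\delta_0^2+\varrho}.$$
Throughout, $r\ge1$, $\delta\le1/4$ and $\log n_3\le n_{(1)}$. Note that $\delta_0\ge N^{-1/4}$. Fix $\beta\ge0$ and $\kappa\ge1$, and put
$$I=[-\beta,\beta+1],\qquad J=[-\beta-1,\beta+1],\qquad D=[-\beta-1,\beta+2].$$
We make three assumptions on the normalized model.

**(A1)** On $[-\beta-2,\beta+2]$, we have $1/\kappa\le G'\le\kappa$ and $|G''|\le\kappa$.

**(A2)** $\mathcal L$ and $\mathcal C$ are deterministic. The entries of $\mathcal L$ lie in $D$, and $\operatorname{rank_t}(\mathcal L)\le r$. The tensor $\mathcal C$ has at most $s$ nonzero entries, of arbitrary positions and sizes.

**(A3)** Every closed subinterval of $I$ of length $\delta$ contains $\mathcal L_e$ for at least $\delta N/\kappa$ indices $e$.

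Assumption (A1) requires no symmetry, log-concavity or moments. Assumption (A3) concerns only the histogram of $\mathcal L$ and allows arbitrarily thin tails in $D\setminus I$. Some condition of this kind is needed. If $\mathcal L$ is a block tensor with a few generic values, the data involve $G$ at only a few distinct points, so the values can be perturbed separately and $G$ readjusted.

**(P1)** For which quantizers can $\mathcal L$ be recovered consistently without knowing $G$ or the boundaries?

**(P2)** When can this be done efficiently, and as accurately as from unquantized data with known noise?

## IV. Main Theoretical Results

### A. The Arithmetic of the Boundaries

For integers $k\ge1$, define
$$d_k=\max_{1\le l\le K-1}\operatorname{dist}(k\omega_l,\mathbb Z),\qquad \tau_*=\limsup_{k\to\infty}\frac{\log(1/d_k)}{\log k}. \tag{3}$$
We call $\tau_*$ the Diophantine exponent. The quantizer is *commensurable* if $d_k=0$ for some $k$, in which case $\tau_*=\infty$. For $K=4$ and irrational $\omega_2$, the number $\tau_*+1$ is the irrationality exponent of $\omega_2$. Put
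$$\Phi(\zeta)=\zeta^{2/3}+\inf_{q\in\mathbb N}\Big\{q^{-2}+\zeta\sum_{k=1}^q d_k^{-1}\Big\}. \tag{4}$$
If the quantizer is incommensurable, then $\Phi(\zeta)\to0$ as $\zeta\to0$. For every $\tau>\tau_*$ there is a $\gamma>0$ with
$$d_k\ge\gamma k^{-\tau}\quad\text{for all }k\ge1. \tag{5}$$

### B. Recovery Guarantees and Lower Bounds

For estimates $(\hat{\mathcal L},\hat G,\hat\omega)$, let
$$\mathrm{Err}=\frac{\|\hat{\mathcal L}-\mathcal L\|_F}{\sqrt N}+\sup_J|\hat G-G|+\max_{1\le l\le K-1}|\hat\omega_l-\omega_l|.$$

**Theorem 1.** *Assume (A1)–(A3). The polynomial-time algorithm of Section V is given $\mathcal Y,r,s,\beta,\kappa$, and also $\tau$ in part (ii). Each of the following holds with probability at least $1-C/N$.*

*(i) With one round, $\mathrm{Err}\lesssim\delta+\Phi(\delta_0+\varrho)$. If (5) holds with some $\tau>1$, this is $\lesssim\delta+(\delta_0+\varrho)^{2/(2+\tau)}$.*

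*(ii) If (5) holds with $1<\tau<2$, then after a number of rounds bounded in terms of $\tau$ alone,*
$$\mathrm{Err}\lesssim\delta=\sqrt{\frac r{n_{(2)}}+\frac s{n_1n_2n_3}}.$$

For fixed boundaries, define the minimax risk
$$\mathfrak R=\inf_{\hat{\mathcal L}}\ \sup_{\mathcal L,\mathcal C,G}\ \big(\mathbb E\|\hat{\mathcal L}-\mathcal L\|_F^2/N\big)^{1/2},$$
where the supremum is over (A1)–(A3). The estimator may know the boundaries, which only strengthens the lower bounds. For the rest of this section, $\kappa$ exceeds a constant depending on $\beta$, and $n_{(1)}\ge C$.

**Theorem 2.** *For every quantizer, $\mathfrak R\gtrsim\delta$. This remains true if the noise is known to be standard Gaussian and $\mathcal L+\mathcal C+\mathcal N$ is observed without quantization.*

**Theorem 3.** *For every integer $q\ge1$ with $n_{(1)}\ge Cq$,*
$$\mathfrak R\gtrsim\min\Big\{\frac1{q^2},\ \frac{N^{-1/2}+\varrho}{d_q}\Big\},$$
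*where the second term is infinite if $d_q=0$.*

Together these results answer (P1) and (P2).

**Corollary 1.** *For the class (A1)–(A3), the following hold.*

*(a) If the quantizer is commensurable, then $\mathfrak R\ge c$, even for $r=1$ and $s=0$. Otherwise, $\mathfrak R\to0$ as $\delta\to0$.*

*(b) If $\tau_*<2$, then $\mathfrak R\asymp\delta$. This covers Lebesgue-almost every quantizer with $K\ge4$.*

*(c) If $\tau_*>2$, then $\mathfrak R/\delta$ is unbounded, already for $n\times n\times1$ tensors with $r=1$ and $s=0$.*

*(d) In the regime $\varrho\ge\delta_0$, the supremum of the exponents $a$ for which $\mathfrak R=O(\varrho^a)$ is $\min\{1/2,\,2/(2+\tau_*)\}$.*

For example, the boundaries $0,\ (\sqrt5-1)/2,\ 1$ give a two-bit quantizer that attains the optimal order blindly. Equally spaced boundaries, such as those used with known noise in the experiments of [6], leave a positive worst-case error for every fixed $K$.

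## V. The Blind Q-TRPCA Algorithm

The algorithm alternates between estimating the tensor and estimating the inverse of $G$. Let $\psi_0$ be the inverse of the restriction of $G$ to $[-\beta-2,\beta+2]$, continued to $\mathbb R$ by its tangent lines. Then
$$\psi_0(1/2)=0,\qquad1/\kappa\le\psi_0'\le\kappa,\qquad|\psi_0''|\le\kappa^4.$$
For $R$ rounds, assign each index independently and uniformly to one of the folds $\Omega_0,\dots,\Omega_R$. Write $m_e=\mathbb 1\{e\in\Omega_0\}$.

### A. Estimating the Tensor

Let $\lambda=C_1\sqrt{n_{(1)}n_3}$, where $C_1$ is sufficiently large in terms of $\beta,\kappa$. Starting from $\mathcal X_1=0$, iterate
$$\mathcal X_{t+1}=\Pi_D\big(\mathcal X_t+\delta^2(\mathcal S_t-\lambda\mathcal V_t)\big),\qquad t\le T=\lceil\delta^{-4}\rceil. \tag{6}$$
Here $\Pi_D$ clips the entries to $D$, and $\mathcal V_t$ is a subgradient of $\|\cdot\|_*$ at $\mathcal X_t$. We write $\operatorname{avg}$ for the average over $t\le T$. Two choices of the score $\mathcal S_t$ are used.

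**Init.** Let $v_t$ minimize $\sum_em_e(Z_{1e}-v(\mathcal X_{t,e}))^2$ over nondecreasing $\kappa$-Lipschitz functions $v$ on $D$. By clipping, we may take $v_t$ with values in $[0,1]$. Use $\mathcal S_{t,e}=m_e(Z_{1e}-v_t(\mathcal X_{t,e}))$ and return $\operatorname{avg}v_t(\mathcal X_t)$. This estimates $G(\mathcal L)$.

**Fit$(\psi)$.** For $x\ge0$, let $\hat G(x)$ be the smallest $p\in[1/2,1]$ with $\psi(p)=x$. For $x<0$, take the largest such $p\in[0,1/2]$. If there is none, put $\hat G(x)=1/2$. Let $\chi_{K-1}(x)=\min\{1,\max\{0,x\}\}$ and $\chi_1=1-\chi_{K-1}$. Use
$$\mathcal S_{t,e}=m_e\sum_{l\in\{1,K-1\}}\chi_l(\mathcal X_{t,e})\big(Z_{le}-\hat G(\mathcal X_{t,e}-\omega_l)\big)$$
and return $\operatorname{avg}\mathcal X_t$. The weights ensure that only values of $\hat G$ on $J$ are used.

### B. Calibrating the Quantizer

Let $\mathbb S$ be the space of $C^1$ piecewise quadratic functions on $[0,1]$ with knots $k/(2N)$ that vanish at $1/2$. For $0<\mu\le1$, define the polytopes
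$$\Psi=\{\psi\in\mathbb S:\ |\psi'(1/2)|\le\kappa,\ |\psi''|\le\kappa^4\},$$
$$\mathbb H=\{(f,c):\ f\in\mathbb S,\ |f'|\le\mu,\ |f''|\le1,\ c=(c_2,\dots,c_{K-1})\in[-1,1]^{K-2},\ c_{K-1}=0\}.$$
For an array $p=(p_{lb})$ with entries in $[0,1]$, put
$$\Gamma_b(f,c;p)=\big(f(p_{1b})-f(p_{lb})-c_l\big)_{l=2}^{K-1}.$$
Let $c^0=(\omega_2,\dots,\omega_{K-2},0)$ and $\mathbf u=(0,\dots,0,1)$. Calibration rests on the linear identity
$$\Gamma_b(\psi_0,c^0;p)=\mathbf u\quad\text{whenever }p_{lb}=G(x-\omega_l)\text{ for all }l\text{ and some }x\in D. \tag{7}$$

**Calibrate$(\Omega,\mathcal X,\psi,\varepsilon,\mu)$.**

1. Split $I$ into $\lceil|I|/\varepsilon\rceil$ equal bins. In bin $b$, pair the indices $e\in\Omega$ whose $\mathcal X_e$ lies there, in a fixed order, dropping at most one. Independent fair coins send one member of each pair to $A_b$ and the other to $B_b$. Let $N_b$ be the number of pairs and $\pi_b=N_b/N$, and ignore bins with $N_b=0$. Let $p^A_{lb}$ and $p^B_{lb}$ be the means of $Z_{le}$ over $A_b$ and $B_b$.

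2. For each functional $\ell(f,c)=f(t)$, with $t$ a knot, and each functional $\ell(f,c)=c_l$, with $2\le l\le K-2$, find weights $a=(a_b)$ attaining
$$V_\ell=\varepsilon^2+\min_a\Big\{\max_{(f,c)\in\mathbb H}\Big[\ell(f,c)-\sum_b\pi_b\langle a_b,\Gamma_b(f,c;p^A)\rangle\Big]+\varepsilon^2\|a\|_\infty\Big\}. \tag{8}$$

3. With these weights, compute $\hat\ell=\sum_b\pi_b\langle a_b,\mathbf u-\Gamma_b(\psi,0;p^B)\rangle$. For $\ell=f(t)$, denote $\hat\ell,V_\ell$ by $\hat f(t),V_t$. For $\ell=c_l$, set $\hat\omega_l=\hat\ell$. Put $\hat\omega_1=0$ and $\hat\omega_{K-1}=1$.

4. Return $\hat\omega$ and a $\psi^+\in\Psi$ minimizing $\max_t|\psi^+(t)-\psi(t)-\hat f(t)|/V_t$.

### C. The Complete Procedure

Put $\varepsilon_1=\sqrt{\delta_0+\varrho}$ and $\mu_1=1$. For Theorem 1(i), take $R=1$. For Theorem 1(ii), set
$$\nu=\frac4{2+\tau}>1,\qquad\varepsilon_{j+1}=\max\{\varepsilon_j^\nu,\delta^{1/\nu}\},\qquad\mu_{j+1}=\sqrt{\varepsilon_{j+1}},$$
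and let $R$ be the first $j$ with $\varepsilon_j\le\delta^{1/\nu}$. Since $\delta\le\varepsilon_1\le\delta^{1/4}$, the number $R$ is bounded in terms of $\tau$.

> **Algorithm 1**
> 1. Set $\mathcal X\leftarrow\mathrm{Init}$ and $\psi\leftarrow0$.
> 2. For $j=1,\dots,R$, set $(\psi,\hat\omega)\leftarrow\mathrm{Calibrate}(\Omega_j,\mathcal X,\psi,\varepsilon_j,\mu_j)$ and then $\mathcal X\leftarrow\mathrm{Fit}(\psi)$.
> 3. Return $\hat{\mathcal L}=\mathcal X$ with the last $\hat G$ and $\hat\omega$.

Dualizing the inner maximum makes (8) a linear program. The algorithm therefore consists of polynomially many t-SVDs, linear programs and convex quadratic programs, each of polynomial size.

The threshold arises as follows. Averaging within bins cancels first-order errors, so a tensor error $\varepsilon$ perturbs (7) by only $\varepsilon^2$. Small divisors amplify this to $\varepsilon^{4/(2+\tau)}$, which improves on $\varepsilon$ precisely when $\tau<2$.

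## VI. Conclusion and Future Work

Under (A1)–(A3), almost every quantizer with at least four levels permits blind recovery at the unquantized rate in polynomial time, whereas commensurable quantizers do not permit uniformly consistent recovery at all. We have not determined the exact rate at $\tau_*=2$, or for $\tau_*>2$ when $\varrho<\delta_0$. The algorithm was designed for analysis and has not been tested numerically. The best dependence of the constants on $K$, $\beta$ and $\kappa$ also remains open.

## Appendix

### A. Proof of Theorem 1

Lemmas 1–4 analyze the tensor step, and Lemmas 5–7 analyze calibration. Put $\Lambda=C_0\sqrt{n_{(1)}n_3}$ for a large absolute constant $C_0$.

**Lemma 1.** *Let $F_e:D\to\mathbb R$ be independent random functions that are bounded by $M\lesssim1$ and $M$-Lipschitz. Define*
$$U=\sup_{\mathcal X\in D^N}\Big\{\sum_e\big(\mathbb EF_e(\mathcal X_e)-F_e(\mathcal X_e)\big)-2M\Lambda\|\mathcal X-\mathcal L\|_*\Big\}.$$
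*Then $\mathbb EU\le C/N$ and $\mathbb P(U>\mathbb EU+t)\le\exp(-ct^2/N)$.*

*Proof.* Let $\mathcal E$ have independent Rademacher entries. Within each Fourier slice, the real part has independent centered entries of sub-Gaussian norm $O(\sqrt{n_3})$, and so does the imaginary part. Such a matrix has norm $O(\sqrt{n_3}(\sqrt{n_{(1)}}+t))$ with probability at least $1-2\exp(-t^2)$ [17, Thm. 4.4.5]. Since $\log N\le3n_{(1)}$ and $\|\mathcal E\|\le N$, a union bound gives $\mathbb E(\|\mathcal E\|-\Lambda)_+\lesssim N^{-2}$.

We use the contraction principle with an offset [18]. For $M'$-Lipschitz functions $\varphi_e$ and any bounded function $P$, it states that
$$\mathbb E\sup_{\mathcal X}\Big[\sum_e\mathcal E_e\varphi_e(\mathcal X_e)+P(\mathcal X)\Big]\le\mathbb E\sup_{\mathcal X}\big[M'\langle\mathcal E,\mathcal X\rangle+P(\mathcal X)\big].$$
Symmetrize with independent copies $\tilde F_e$ and apply this to $\varphi_e=\tilde F_e-F_e$. As $\mathbb E\langle\mathcal E,\mathcal L\rangle=0$ and $\|\mathcal X-\mathcal L\|_*\lesssim N$,
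$$\mathbb EU\le2M\,\mathbb E\sup_{\mathcal X}\big[\langle\mathcal E,\mathcal X-\mathcal L\rangle-\Lambda\|\mathcal X-\mathcal L\|_*\big]\lesssim N\,\mathbb E(\|\mathcal E\|-\Lambda)_+\lesssim1/N.$$
The tail bound is the bounded differences inequality. □

**Lemma 2.** *For any scores with entries in $[-1,1]$, the errors $\Delta_t=\mathcal X_t-\mathcal L$ of (6) satisfy*
$$\operatorname{avg}\big[-\langle\mathcal S_t,\Delta_t\rangle+\lambda\|\Delta_t\|_*\big]\le CN\delta^2+C\sqrt N\,\delta_0\operatorname{avg}\|\Delta_t\|_F.$$

*Proof.* Since $\|\mathcal V_t\|\le1$, we have $\|\mathcal V_t\|_F^2\le n_{(2)}$, and so $\|\mathcal S_t-\lambda\mathcal V_t\|_F^2\lesssim N$. Clipping does not increase the distance to $\mathcal L$. Hence
$$\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2+2\delta^2\langle\mathcal S_t-\lambda\mathcal V_t,\Delta_t\rangle+CN\delta^4.$$
Summing over $t$ gives $\operatorname{avg}\langle\lambda\mathcal V_t-\mathcal S_t,\Delta_t\rangle\le CN\delta^2$. Now use $\langle\mathcal V_t,\Delta_t\rangle\ge\|\mathcal X_t\|_*-\|\mathcal L\|_*$, inequality (1), and $\lambda\sqrt r\lesssim\sqrt N\delta_0$. □

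**Lemma 3.** *With probability at least $1-C/N$, the output $\mathcal X$ of Init satisfies $\|\mathcal X-G(\mathcal L)\|_F^2\lesssim N\varepsilon_1^2$.*

*Proof.* The first step follows [14]. Let $w(x)=\psi_0(v_t(x))-x$. For $0<z\le1/\kappa$, the derivative of $v_t-zw$ is $v_t'(1-z\psi_0'(v_t))+z$, which lies in $[0,\kappa]$. Thus $v_t-zw$ is feasible, and the optimality of $v_t$ gives $\langle\mathcal S_t,w(\mathcal X_t)\rangle\ge0$. Therefore
$$-\langle\mathcal S_t,\Delta_t\rangle\ge\sum_eF_{e,v_t}(\mathcal X_{t,e}),\qquad F_{e,v}(x)=m_e\big(Z_{1e}-v(x)\big)\big(\mathcal L_e-\psi_0(v(x))\big).$$
These functions are uniformly bounded and Lipschitz, both in $x$ and in the value $v(x)$. For fixed $v$ and $x$, and an uncorrupted index $e$, we have $\mathbb EF_{e,v}(x)\ge c\,(G(\mathcal L_e)-v(x))^2$.

The admissible $[0,1]$-valued functions $v$ have a $\delta_0$-net in the supremum norm of size $\exp(C/\delta_0)\le\exp(CN^{1/4})$. Apply Lemma 1 to each member with $t=N\delta_0$. Each application fails with probability at most $\exp(-c\sqrt N)$. So, with probability at least $1-C/N$, all iterates satisfy
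$$-\langle\mathcal S_t,\Delta_t\rangle+\lambda\|\Delta_t\|_*\ge c\|v_t(\mathcal X_t)-G(\mathcal L)\|_F^2-C(s+N\delta_0).$$
The claim follows from Lemma 2, the bound $\|\Delta_t\|_F\lesssim\sqrt N$, and convexity. □

We will twice use Landau's inequality in the following form. If $|f|\lesssim\zeta\le1$ and $|f''|\lesssim1$ on an interval of length $\gtrsim1$, then $|f'|\lesssim\sqrt\zeta$ there. It follows from Taylor's formula with a step of order $\sqrt\zeta$.

**Lemma 4.** *With probability at least $1-C/N$, the following holds simultaneously for all $\psi\in\Psi$ and $\zeta>0$. If $|\psi-\psi_0|\le\zeta$ on $G(J)$, then $\sup_J|\hat G-G|\lesssim\zeta$ and $\|\mathrm{Fit}(\psi)-\mathcal L\|_F\lesssim\sqrt N(\delta+\zeta)$.*

*Proof.* We may assume that $\zeta$ is small, since both outputs are bounded. The interval $G(J)$ has length at least $2/\kappa$ and is at distance at least $1/\kappa$ from $0$ and $1$. By Landau's inequality, $|\psi-\psi_0|\lesssim\zeta$ within distance $\sqrt\zeta$ of $G(J)$.

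Let $x\in J$ with $x\ge0$. Since $\psi_0'\ge1/\kappa$, we have $\psi<x$ on $[1/2,G(x)-C\zeta]$ and $\psi(G(x)+C\zeta)>x$. As $\psi(1/2)=0$, it follows that $|\hat G(x)-G(x)|\le C\zeta$. The case $x<0$ is symmetric.

Next, consider the functions
$$F_e(x)=m_e\sum_{l\in\{1,K-1\}}\chi_l(x)\big(G(x-\omega_l)-Z_{le}\big)(x-\mathcal L_e),$$
which do not involve $\psi$. For uncorrupted $e$, we have $\mathbb EF_e(x)\ge c(x-\mathcal L_e)^2$. Since $F_e(\mathcal L_e)=0$, the variable $U$ of Lemma 1 is nonnegative. By Markov's inequality, $U\le1$ with probability at least $1-C/N$.

If $x\in D$ and $\chi_l(x)>0$, then $x-\omega_l\in J$. Hence, on the event $U\le1$,
$$-\langle\mathcal S_t,\Delta_t\rangle+\lambda\|\Delta_t\|_*\ge c\|\Delta_t\|_F^2-C\zeta\sqrt N\|\Delta_t\|_F-Cs-1.$$
Lemma 2 now gives $\operatorname{avg}\|\Delta_t\|_F^2\lesssim N(\delta^2+\zeta^2)$, and convexity finishes the proof. □

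**Lemma 5.** *Suppose that $|\rho|,|\rho''|\lesssim1$ on $I$, and let $m=\int_I|\rho|$. Then $\sup_I|\rho|\lesssim m^{2/3}$ and $\int_I(\rho')^2\lesssim m$.*

*Proof.* Take a subinterval of length $z\le1$ containing $x$, and compare $\rho$ with its tangent line at $x$. Equivalence of norms on affine functions gives $|\rho(x)|+z|\rho'(x)|\lesssim m/z+z^2$. Taking $z=\min\{1,m^{1/3}\}$ yields $|\rho|\lesssim m^{2/3}$ and $|\rho'|\lesssim m^{1/3}$. Integration by parts gives $\int_I(\rho')^2\le2\sup_I|\rho\rho'|+\int_I|\rho\rho''|\lesssim m$. □

**Lemma 6.** *Let $|\eta|,|\eta'|,|\eta''|\lesssim1$ on $J$, with $\eta(0)=0$. Let $|c_l|\le1$ and $c_{K-1}=0$, and put*
$$\rho_l(x)=\eta(x)-\eta(x-\omega_l)-c_l,\qquad2\le l\le K-1.$$
*If $\int_I|\rho_l|\lesssim\zeta\le1$ for all $l$, then $|c_l|\lesssim\zeta$ and $\sup_J|\eta|\lesssim\Phi(\zeta)$. Moreover, if (5) holds with $\tau>1$, then $\Phi(\zeta)\lesssim\zeta^{2/(2+\tau)}$.*

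*Proof.* Write $\rho=\rho_{K-1}$, so that $\rho(x)=\eta(x)-\eta(x-1)$. Fix a smooth $\sigma:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. The function $w=\eta-\sigma\rho$ on $[0,1]$ equals $\eta(x)$ near $0$ and $\eta(x-1)$ near $1$. It therefore extends to a $1$-periodic function with $|w''|\lesssim1$ and $w(0)=0$. For $x\in[0,1]$,
$$|w(x)-\eta(x)|+|w(x-1)-\eta(x-1)|=|\rho(x)|. \tag{9}$$
It follows that $\int_0^1|w(x)-w(x-\omega_l)-c_l|\,dx\lesssim\zeta$ for every $l$. The zeroth Fourier coefficient gives $|c_l|\lesssim\zeta$. Since $|1-\exp(2\pi\mathrm iy)|\ge4\operatorname{dist}(y,\mathbb Z)$, the other coefficients give $|\hat w(k)|\lesssim\zeta/d_{|k|}$.

Let $H_q$ be a Jackson kernel [19], that is, an even nonnegative trigonometric polynomial of degree at most $q$, with integral $1$ and second moment $O(q^{-2})$. Then $\|w-w*H_q\|_\infty\lesssim q^{-2}$, so
$$\|w-\hat w(0)\|_\infty\lesssim q^{-2}+\zeta\sum_{k\le q}d_k^{-1}.$$
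The same bound holds for $\|w\|_\infty$ because $w(0)=0$.

Lemma 5 gives $\sup_I|\rho|\lesssim\zeta^{2/3}$. By (9), $|\eta|\lesssim\Phi(\zeta)$ on $[0,1]$. Every point of $J$ is joined to $[0,1]$ by at most $\beta+2$ steps $x\leftrightarrow x-1$ with $x\in I$. Each step changes $\eta$ by $O(\zeta^{2/3})$, which proves the bound on $J$.

Finally, assume (5), and let $y$ be the $j$th smallest of $d_1,\dots,d_q$. Among $0$ and the indices of the $j$ smallest values, two differ by some $k$ with $1\le k\le q/j$. Thus $2y\ge d_k\ge\gamma(j/q)^\tau$. Since $\tau>1$, summing over $j$ gives $\sum_{k\le q}d_k^{-1}\lesssim q^\tau$. Take $q=\lceil\zeta^{-1/(2+\tau)}\rceil$. □

Split $I$ into $\lfloor|I|/\delta\rfloor$ equal closed *cells*. Call a fold *regular* if each cell contains $\mathcal L_e$ for at least $c\delta N$ indices $e$ of the fold. By (A3), Chernoff's bound and $\delta N\ge N^{3/4}$, all folds are regular with probability at least $1-C/N$.

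**Lemma 7.** *Fix a regular fold $\Omega$, a tensor $\mathcal X$ and $\psi\in\Psi$. Let $\delta\le\varepsilon\le1$ satisfy*
$$\mu^2(\log N)/N\lesssim\varepsilon^5. \tag{10}$$
*Assume one of the following:*

*(a) $\mu=1$, the entries of $\mathcal X$ lie in $[0,1]$, and $\|\mathcal X-G(\mathcal L)\|_F^2\lesssim N\varepsilon^2$;*

*(b) $\mu=\sqrt\varepsilon$, $\|\mathcal X-\mathcal L\|_F^2\lesssim N\varepsilon^2$, and $|\psi-\psi_0|\lesssim\varepsilon$ on $G(J)$.*

*Then, with probability at least $1-C/N$, the output of Calibrate satisfies $|\psi^+-\psi_0|\lesssim\Phi(\varepsilon^2)$ on $G(J)$ and $|\hat\omega_l-\omega_l|\lesssim\varepsilon^2$ for all $l$.*

*Proof.* In both cases, (10) implies $(\log N)/N\lesssim\varepsilon^4$.

*Step 1: bin averages.* Let $x_b$ be the mean of $\mathcal L_e$ over $B_b$, and put $\bar p_{lb}=G(x_b-\omega_l)$. Let $z_b$ be the center of bin $b$ in case (b), and the image of that center under $\psi_0$ in case (a). The hypotheses give $\sum_b\sum_{e\in A_b\cup B_b}(\mathcal L_e-z_b)^2\lesssim N\varepsilon^2$. By Jensen's inequality, $\sum_b\pi_b(x_b-z_b)^2\lesssim\varepsilon^2$. Consequently,
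$$\sum_b\sum_{e\in A_b\cup B_b}(\mathcal L_e-x_b)^2\lesssim N\varepsilon^2,\qquad\text{and in case (b),}\quad\sum_b\pi_b\operatorname{dist}(x_b,I)^2\lesssim\varepsilon^2. \tag{11}$$

Write $p^B_{lb}=\bar p_{lb}+\theta_{lb}+\xi_{lb}$, where $\bar p_{lb}+\theta_{lb}$ is the conditional mean given the coins. Expand $G(\mathcal L_e-\omega_l)$ around $x_b$. The linear terms cancel over $B_b$, and each corrupted entry changes the mean by at most $1/N_b$. Hence
$$\sum_b\pi_b|\theta_{lb}|\lesssim\varepsilon^2+\varrho\lesssim\varepsilon^2. \tag{12}$$

Apply Hoeffding's inequality to $\xi_{lb}$ given the coins, and to $p^A_{lb}-p^B_{lb}$ given the labels. With probability at least $1-C/N$, both are $O(\sqrt{(\log N)/N_b})$ for all $l,b$. We work on this event. There are $O(1/\varepsilon)$ bins, so Cauchy–Schwarz, (10) and (12) give
$$\sum_b\pi_b\xi_{lb}^2\lesssim\frac{\log N}{N\varepsilon}\lesssim\varepsilon^3,\qquad\mu\sum_b\pi_b|p^A_{lb}-\bar p_{lb}|\lesssim\mu\sqrt{\frac{\log N}{N\varepsilon}}+\varepsilon^2\lesssim\varepsilon^2. \tag{13}$$

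*Step 2: from bins to integrals.* We claim that every $\rho$ with $|\rho|,|\rho''|\lesssim1$ on $D$ satisfies
$$m:=\int_I|\rho|\lesssim\sum_b\pi_b|\rho(x_b)|+\varepsilon^2. \tag{14}$$
Draw $x$ uniformly from $I$. Then draw $e$ uniformly among the indices in $\Omega$ whose $\mathcal L_e$ lies in the cell of $x$. Probabilities in this step refer only to this auxiliary draw. By regularity, each index has probability $O(1/N)$.

Let $E$ be the event that $e$ belongs to some $A_b\cup B_b$, and on $E$ write $\bar x=x_b$. By (11),
$$\mathbb E\big[(x-\bar x)^2\mathbb 1_E\big]\lesssim\varepsilon^2,\qquad\mathbb E\big[|\rho(\bar x)|\mathbb 1_E\big]\lesssim\sum_b\pi_b|\rho(x_b)|.$$

If $E$ fails, then either $e$ was dropped in the pairing or $\mathcal X_e\notin I$. The first possibility has probability $O(1/(N\varepsilon))$. The second cannot occur in case (a). In case (b), it forces $\operatorname{dist}(x,\partial I)\le|x-\mathcal X_e|$. Then either $\operatorname{dist}(x,\partial I)\le\varepsilon^{2/3}$ or $|x-\mathcal X_e|>\varepsilon^{2/3}$. Since $\mathbb E(x-\mathcal X_e)^2\lesssim\varepsilon^2$, Chebyshev's inequality gives $\mathbb P(E^c)\lesssim\varepsilon^{2/3}$.

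On $E$, Taylor's formula gives $|\rho(x)|\le|\rho(\bar x)|+|\rho'(x)||x-\bar x|+C(x-\bar x)^2$. Off $E$, use $\sup_I|\rho|$. Cauchy–Schwarz and Lemma 5 yield
$$m\lesssim\sum_b\pi_b|\rho(x_b)|+\varepsilon m^{1/2}+\varepsilon^2+\varepsilon^{2/3}m^{2/3}.$$
Young's inequality absorbs the terms containing $m$ and proves (14).

*Step 3: the size of $V_\ell$.* Linear programming duality applied to (8) gives
$$V_\ell=\varepsilon^2+\max\Big\{\ell(f,c):\ (f,c)\in\mathbb H,\ \sum_b\pi_b\|\Gamma_b(f,c;p^A)\|_1\le\varepsilon^2\Big\}.$$
Take a feasible $(f,c)$. Since $|f'|\le\mu$, (13) implies $\sum_b\pi_b\|\Gamma_b(f,c;\bar p)\|_1\lesssim\varepsilon^2$. With $\eta=f\circ G$, the coordinates of $\Gamma_b(f,c;\bar p)$ are the values $\rho_l(x_b)$ of the functions in Lemma 6, which are now defined on all of $D$. By (14), $\int_I|\rho_l|\lesssim\varepsilon^2$. Lemma 6 therefore gives
$$V_t\lesssim\Phi(\varepsilon^2)\ \text{ for knots }t\in G(J),\qquad V_{c_l}\lesssim\varepsilon^2. \tag{15}$$

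*Step 4: a comparison function.* Let $f_0=\psi_0-\psi$. In case (a), put $f_1=f_0$. In case (b), let $f_1$ equal $f_0$ on $G(J)$ and continue it by tangent lines. In both cases $|f_1''|\lesssim1$ and $|f_1'|\lesssim\mu$, by Landau's inequality in case (b).

If $x\in I$, then $x-\omega_l\in J$ for all $l$. In case (b) we thus have $|f_1-f_0|(\bar p_{lb})\lesssim\operatorname{dist}(x_b,I)^2$. By (11), in both cases,
$$\sum_b\pi_b|f_1-f_0|(\bar p_{lb})\lesssim\varepsilon^2. \tag{16}$$

Let $f_2\in\mathbb S$ be the spline whose derivative interpolates $f_1'$ at the knots. Then $\|f_2-f_1\|_\infty\lesssim1/N$ and $(f_2,c^0)\in C\,\mathbb H$. The function $\psi+f_1$ equals $\psi_0$ on $G(J)$, and its second derivative agrees almost everywhere with $\psi_0''$ or $\psi''$. Linear interpolation of the derivative preserves the constraints defining $\Psi$, so $\psi+f_2\in\Psi$.

*Step 5: the estimation error.* Fix $\ell$ and its weights $a$. Taylor's formula gives
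$$\psi(p^B_{lb})=\psi(\bar p_{lb})+\psi'(\bar p_{lb})\xi_{lb}+O(|\theta_{lb}|+\xi_{lb}^2).$$
Condition on the coins and on the labels in the sets $A_b$, which fixes $a$. The contribution to $\hat\ell$ of the terms linear in $\xi$ is a sum of at most $N$ independent centered variables, each $O(\|a\|_\infty/N)$. By Hoeffding's inequality, with probability at least $1-C/N$ it is $O(\|a\|_\infty\sqrt{(\log N)/N})=O(\varepsilon^2\|a\|_\infty)$ for all the $O(N)$ functionals at once.

Using (7), (12), (13) and (16), we obtain
$$\begin{aligned}\hat\ell&=\sum_b\pi_b\langle a_b,\Gamma_b(f_0,c^0;\bar p)\rangle+O(\varepsilon^2\|a\|_\infty)\\&=\sum_b\pi_b\langle a_b,\Gamma_b(f_2,c^0;p^A)\rangle+O(\varepsilon^2\|a\|_\infty)\\&=\ell(f_2,c^0)+O(V_\ell).\end{aligned}$$
The last line follows from (8), because $\mathbb H$ is symmetric and $(f_2,c^0)\in C\,\mathbb H$.

Together with (15), this proves the bound on $\hat\omega$. It also shows that $\psi+f_2$ has objective value $O(1)$ in the last step of Calibrate. Hence $|\psi^+-\psi-f_2|(t)\lesssim V_t$ at every knot. By (15), $|\psi^+-\psi_0|\lesssim\Phi(\varepsilon^2)$ at the knots in $G(J)$. Both functions are Lipschitz, so the bound extends to all of $G(J)$. □

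*Proof of Theorem 1.* We work on the events of Lemmas 3 and 4 and the event that all folds are regular. The inputs of round $j$ are determined by the partition, the labels in $\Omega_0,\dots,\Omega_{j-1}$ and the earlier coins. Conditioning on these leaves the law of the labels in $\Omega_j$ unchanged, so Lemma 7 applies conditionally.

In round $1$, we have $\varepsilon_1\ge N^{-1/8}$, which implies (10). Lemma 3 supplies case (a) of Lemma 7. Lemmas 7 and 4 give $\mathrm{Err}\lesssim\delta+\Phi(\varepsilon_1^2)$, and the last claim of Lemma 6 completes part (i).

For part (ii), we show by induction that after round $j$,
$$\sup_{G(J)}|\psi-\psi_0|\lesssim\varepsilon_j^\nu,\qquad\mathrm{Err}\lesssim\delta+\varepsilon_j^\nu.$$
The case $j=1$ was just proved, since $\Phi(\varepsilon^2)\lesssim\varepsilon^\nu$. If the claim holds for some $j<R$, then both errors are $O(\varepsilon_{j+1})$, so case (b) holds in round $j+1$. Condition (10) holds because $\varepsilon_{j+1}\ge\delta^{1/\nu}\ge N^{-1/(4\nu)}$ and $\nu>1$. Lemmas 7 and 4 complete the induction.

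Finally, $\varepsilon_R^\nu\le\delta$. The number of rounds is bounded, so the constants stay bounded and the total failure probability is at most $C/N$. □

### B. Proof of Theorem 2

By symmetry, assume $n_1\ge n_2$. Let $x_1<\dots<x_{n_1}$ be equally spaced from $-\beta-\frac12$ to $\beta+\frac32$, and put $\mathcal L^0_{ijk}=x_i$. This tensor has tubal rank one. Since $n_1\delta\ge\sqrt{n_1}$, every subinterval of $I$ of length $\delta/2$ contains at least $c\delta n_1$ points $x_i$ with $i$ odd, where $c$ depends only on $\beta$. Thus (A3) holds for all the tensors below once $\kappa$ is large.

Consider the tensors
$$\mathcal L_{ijk}=x_i+\tfrac14\delta_0\,\sigma_{i,\,j\bmod r,\,k}$$
with arbitrary signs $\sigma$. They have at most $r$ distinct lateral slices, so their tubal rank is at most $r$. Each of the $rn_1n_3$ signs controls between $n_2/(2r)$ and $2n_2/r$ entries. Flipping one sign changes the law of the unquantized Gaussian data by at most $1/4$ in Kullback–Leibler divergence. Assouad's lemma [20, Ch. 2] gives a mean square error $\gtrsim\delta_0^2$ per entry.

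It remains to treat $\varrho\ge\delta_0^2$. In this case $s\ge n_2n_3$. Add $1/2$ to $x_i$ for $\lfloor s/(n_2n_3)\rfloor\le n_1/16$ even indices $i$, and let $\mathcal C$ cancel this change. The data have the same law as under $(\mathcal L^0,0)$, while the two low-rank tensors have squared distance at least $s/8$. The mean square error per entry is therefore $\gtrsim\varrho$. Quantized data are a function of the unquantized data, so both bounds apply to $\mathfrak R$. □

### C. Proof of Theorem 3

Keep $\mathcal L^0$, and let $G_0(t)=1/(1+\exp(-t))$. For $0<\alpha\le(2\pi q)^{-2}$, put
$$h(t)=t+\alpha\sin(2\pi qt),\qquad G_1=G_0\circ h^{-1},\qquad\mathcal L^1=h(\mathcal L^0).$$
We have $h(0)=0$, $\frac12\le h'\le\frac32$ and $|h''|\le1$. Both tensors have tubal rank one, and both models satisfy (A1)–(A3) when $\kappa$ is large in terms of $\beta$. If $n_1\ge Cq$, a Riemann sum estimate gives $\|\mathcal L^1-\mathcal L^0\|_F\gtrsim\alpha\sqrt N$.

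Let $P_0(x)\in\mathbb R^K$ be the law of a label under $G_0$ with input $x$, and let $P_1(x)$ be its law under $G_1$ with input $h(x)$. Since $|h(x)-\omega_l-h(x-\omega_l)|\le2\pi\alpha d_q$,
$$\|P_1(x)-P_0(x)\|_1\lesssim\alpha d_q\quad\text{for all }x\in\mathbb R. \tag{17}$$

*Case $\alpha d_q\le cN^{-1/2}$.* Take $\mathcal C=0$. The coordinates of $P_0(x_i)$ are bounded below. By (17), the two laws of $\mathcal Y$ have Kullback–Leibler divergence $O(N\alpha^2d_q^2)$, which is at most $1/2$ for small $c$. Le Cam's two-point bound [20, Ch. 2] gives $\mathfrak R\gtrsim\alpha$.

*Case $0<\alpha d_q\le c\varrho$.* The functions $G_0(x-\omega_l)$ are rational in $\exp(x)$ with distinct poles. Together with the constant function, they are therefore linearly independent. Hence there are points $y_1,\dots,y_K$ for which the vectors $P_0(y_m)$ form a basis of $\mathbb R^K$.

Corrupt each entry independently with probability $p=\varrho/16$. In model $1$, move a corrupted entry to $h(y_m)$ with probability $1/K$. In model $0$, move a corrupted entry with first index $i$ to $y_m$ with probability $1/K+u_{im}$, where the $u_{im}$ solve
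$$p\sum_mu_{im}P_0(y_m)=(1-p)(P_1-P_0)(x_i)+\frac pK\sum_m(P_1-P_0)(y_m).$$
Summing the coordinates gives $\sum_mu_{im}=0$. By (17), $|u_{im}|\le C\alpha d_q/p\le1/K$ for small $c$. These are therefore valid probabilities, and the two models give exactly the same law of $\mathcal Y$.

By Markov's inequality, more than $s$ entries are corrupted with probability at most $1/16$. Condition both models on having at most $s$ corruptions. This yields two mixtures of admissible models at total variation distance at most $1/8$. Le Cam's bound again gives $\mathfrak R\gtrsim\alpha$.

Taking the largest $\alpha\le(2\pi q)^{-2}$ allowed by either case proves the theorem. □

### D. Proof of Corollary 1

The entries of $\hat{\mathcal L}$ lie in $D$, and $1/N\le\delta^2$. Hence the bounds of Theorem 1 also bound $\mathfrak R$.

(a) If $d_q=0$, apply Theorem 3 with this $q$. Otherwise, use Theorem 1(i) and the fact that $\Phi(\zeta)\to0$.

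(b) Choose $\tau$ with $\max\{1,\tau_*\}<\tau<2$, and combine Theorems 1(ii) and 2. For $K\ge4$, the Borel–Cantelli lemma applied to $\omega_2$ gives $\tau_*\le1$ almost everywhere.

(c) Choose $2<\tau<\tau_*$. Infinitely many $q$ satisfy $d_q\le q^{-\tau}$. For $n=\lceil q^{2+\tau}\rceil$, Theorem 3 gives $\mathfrak R\gtrsim n^{-2/(2+\tau)}$, whereas $\delta=n^{-1/2}$.

(d) In this regime, Theorem 1(i) gives $\mathfrak R\lesssim\varrho^{1/2}+\varrho^{2/(2+\tau)}$ for every $\tau>\max\{1,\tau_*\}$. Theorem 2 excludes exponents above $1/2$. If $2<\tau<\tau_*$, take $q$ as in (c), let $\varrho\asymp q^{-(2+\tau)}$, and choose the dimensions so large that $\delta_0\le\varrho$. Theorem 3 gives $\mathfrak R\gtrsim\varrho^{2/(2+\tau)}$. Letting $\tau\uparrow\tau_*$ completes the proof. □
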